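# Optimal Threshold Control for Platooning with Unequal Trucks and Platoons When Waiting Costs Are Concave in the Truck Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck at a highway station can save fuel by joining a passing platoon, but waiting for one is costly. Gomides, Kranakis, Lambadaris and Viniotis showed that a finite threshold minimizes the average cost when trucks are identical, platoons are identical, and both arrive in independent Bernoulli streams. We remove these three assumptions together. In our model a truck has a type $t\in(0,K]$, which is its cost of travelling alone, and it pays $h(t)>0$ per slot of waiting. A platoon offers a random number of seats, each saving a random fraction of the travel cost. Any number of trucks may leave alone. The traffic is any observed, uncontrolled process with bounded mean arrivals.

If $h$, extended by $h(0)=0$, is concave, we prove that a threshold policy is optimal: the set of queues it holds is closed under removing a truck and under raising a type. Constant waiting costs are included. The thresholds are finite when every platoon has finitely many seats, and under stationary traffic their means obey a sharp bound. If $h$ is not concave, then for all sufficiently short slots there is traffic for which no such policy is optimal.

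## 1 Introduction

In a platoon, trucks drive close together under automatic control and burn less fuel. A station beside the highway can hold trucks until a platoon passes, and its operator must decide when the expected saving no longer justifies the delay.

This saving differs from one truck to another, because their trips differ. It also differs from one platoon to another. Moreover, traffic comes in bursts, and a vehicular network may announce platoons in advance. The state of the station is then a list of trucks rather than a number, and a seat may be worth refusing. We ask when threshold control remains optimal in this setting.

### 1.1 Related Work

In [1] and [2], the authors studied stations where waiting trucks form platoons among themselves, and obtained threshold release rules. A version with deadlines is considered in [3].

In [4], Gomides, Kranakis, Lambadaris and Viniotis introduced the model that we extend. A truck arrives with probability $p$ per slot, and a platoon with room for one truck passes with probability $q$. Waiting costs 1 per slot and leaving alone costs $\kappa$. Their main result (Theorem 4) is that a finite threshold is optimal for the average cost. They proposed batch dispatching, random savings and random platoon space as extensions, and suggested that batches might raise the threshold. Their sequel [5] treats batch dispatching of identical trucks.

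In queueing theory, threshold admission goes back to Naor [6]. The removal of waiting customers from Markovian queues is studied in [7] and, with several classes, in [8]. The closest result for unequal customers is due to Che and Choi [9]. They consider Poisson streams of identical goods and of buyers with different values and a common waiting cost. They show that the $k$-th highest buyer should stay exactly when that buyer's value reaches a cutoff depending only on $k$. Cutoffs of this form can be suboptimal once seats differ (Section 6).

Rewards equal to the product of two types come from sequential stochastic assignment [10], which Righter [11] extended to arriving workers. Hu and Zhou [12] study priority and monotonicity properties of dynamic matching with several types on each side.

Our proofs use $L^\natural$-convexity [13]. Applying it to cumulative counts is an idea from inventory theory [14], and the lattice arguments follow Topkis [15].

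### 1.2 Model Novelty and Main Contributions

Like [4], we study a station served by passing platoons. Unlike [4], [5] and [9], we let the saving depend on both the truck and the seat, let the waiting cost depend on the truck, and assume no independence in the traffic. For bounded types, bounded mean arrivals and unrestricted solo departures, our contributions are these:

- For concave $h$, threshold policies are optimal for the discounted and average costs (Theorems 2 and 3). The average cost policy is within one additive constant of the optimum over every finite horizon.
- For concave $h$, the average cost thresholds are finite if platoons have finitely many seats. Under stationary traffic we bound their means, with the best possible constant (Theorem 3).
- Threshold policies are average cost optimal for all traffic and all slot lengths only if $h$ is concave (Theorem 4).

These results contain Theorem 4 of [4], and they cover batches, random savings and random space in one model. The main new step is Lemma 3.1. The dispatching actions lack the lattice structure that discrete convexity requires. We embed them in a larger set of actions that has this structure, and show by majorization that the added actions never help.

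Section 2 defines the control problem. Section 3 derives the threshold structure, and Section 4 treats the average cost. Section 5 proves the converse, Section 6 gives numerical examples, and Section 7 concludes.

## 2 Model and Control Problem Formulation

Time is slotted. A truck of *type* $t\in(0,K]$ pays $t$ if it leaves alone, and pays $h(t)>0$ for each slot in which it is held. We put $h(0)=0$ and call $h$ *concave* if it is concave on $[0,K]$. A jump at $0$ is allowed, and $h$ need not be monotone. For example, $h(t)=h_0+h_1t$ for $t>0$ qualifies whenever it is positive on $(0,K]$.

A *queue* $x$ is a finite multiset of types. We list it as $x_1\ge x_2\ge\cdots$, padded with zeros. We write $\ell(x)$ for the number of trucks, $|x|=\sum_k x_k$, and $h(x)=\sum_k h(x_k)$. The signs $+$ and $-$ denote adding and removing trucks, and $t^{(k)}$ is the queue of $k$ trucks of type $t$.

Each slot offers *seats* $i=1,2,\dots$ with *fares*
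$$0\le s_1\le s_2\le\cdots\le 1 .$$
A seat takes at most one truck and expires at the end of the slot. A truck of type $t$ in seat $i$ pays $s_it$. A fare of $1$ represents leaving alone, so all fares equal $1$ in a slot without a platoon.

### 2.1 The Markovian Decision Problem

The traffic is driven by an observed, uncontrolled Markov chain $Z_0,Z_1,\dots$ with kernel $P$ on an arbitrary measurable space. In slot $n\ge1$, the trucks $A(Z_n)$ arrive and the fares are $s_i(Z_n)$, where $A$ and $s_i$ are measurable. The Markov property is no restriction, since $Z_n$ may record everything observed so far, including forecasts. Our standing assumption is
$$\Lambda:=\sup_{n\ge1}\mathbb E\,|A(Z_n)|<\infty .$$

The initial queue $X_0$ is fixed. In slot $n$ the station observes $Z_n$, assigns some trucks of $X_{n-1}+A(Z_n)$ to seats, and holds the remaining queue $X_n$. The cost $c_n$ is the total paid for seats plus $h(X_n)$. Policies may be randomized and may use the whole past. The average cost of a policy $\pi$ is
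$$\limsup_{N\to\infty}\frac{J_N^\pi}{N},\qquad J_N^\pi=\mathbb E^\pi\sum_{n=1}^N c_n .$$

A *threshold set* is a set of queues that contains the empty queue and is closed under two operations: removing a truck, and raising the type of a truck within $(0,K]$. Restricted to identical trucks, such a set has the form $\{\ell(x)\le m\}$, with $m\le\infty$.

A *threshold policy* uses threshold sets $H(z,\sigma)$, $\sigma\in[0,1]$. These sets grow with $\sigma$ and depend on $z$ only through the forecast $P(z,\cdot)$. In particular, they do not depend on $z$ when the $Z_n$ are i.i.d. In state $z$ the policy goes through the seats in order. At seat $i$:

- If the remaining queue belongs to $H(z,s_i)$, it holds this queue and stops.
- Otherwise it puts one truck in seat $i$. If $s_i=1$, this is a remaining truck of smallest type.

The *threshold* for type $t$ is
$$m(t,z)=\sup\{k:\ t^{(k)}\in H(z,1)\}.$$
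Thus, in a slot without a platoon, a queue with types in $[a,b]$ is held if its length is at most $m(a,z)$. It is shortened if its length exceeds $m(b,z)$.

## 3 Characterization of the Optimal Policy

In Sections 3 and 4 we assume that $h$ is concave. We identify a class of functions that dynamic programming preserves, and then derive the policy from it.

Encode a queue by the counts $\nu_x(u)=\#\{k:x_k>u\}$, $0\le u<K$. This is a bijection onto the right-continuous nonincreasing functions with values in $\{0,1,\dots\}$. Write $x\le y$ if $\nu_x\le\nu_y$, or equivalently if $x_k\le y_k$ for all $k$. For $j\in\{0,1\}$, define two queues by
$$\nu_{x\wedge_j y}=\min(\nu_x,\nu_y+j),\qquad \nu_{x\vee_j y}=\max(\nu_x-j,\nu_y).$$
These counts add up to $\nu_x+\nu_y$, so the operations only redistribute trucks:
$$(x\wedge_j y)+(x\vee_j y)=x+y. \tag{1}$$

Let $\mathcal C$ be the class of real functions $f$ on queues with the following properties.

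- **(C1)** For every $d$, the symmetric function $(t_1,\dots,t_d)\mapsto f(\{t_1,\dots,t_d\})$ is concave on $[0,K]^d$. Zero entries are ignored.
- **(C2)** For all $x,y$ and $j\in\{0,1\}$, we have $f(x)+f(y)\ge f(x\wedge_j y)+f(x\vee_j y)$.

The class is closed under nonnegative combinations, integration and pointwise limits. It contains the constants and, by (1), the functions $|x|$ and $h(x)$. We write $f\preceq g$ if $g-f$ is nondecreasing for the order $\le$.

The dispatching operator for one seat of fare $s$ is
$$D_sf(x)=\min\{f(y)+s(|x|-|y|):\ y=x,\text{ or } y \text{ is } x \text{ minus one truck}\}. \tag{2}$$
Let $D_zf(x)$ be the minimum of the seat payments plus $f(\text{held queue})$ over all actions in state $z$. Since the fares are sorted,
$$D_zf(x)=D_{s_1(z)}\cdots D_{s_d(z)}f(x)\qquad\text{for every } d\ge\ell(x). \tag{3}$$

**Lemma 3.1.** *If $f$ satisfies (C1), then*
$$D_sf(x)=\min\{f(y)+s(|x|-|y|):\ \nu_x-1\le\nu_y\le\nu_x\}. \tag{4}$$

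*Proof.* We use a standard fact on majorization [16, Chapter 2]. Suppose that $y,y^*\in\mathbb R^d$ have nonincreasing coordinates and equal sums, and that every initial partial sum of $y^*$ is at least that of $y$. Then $y$ is a convex combination of coordinate permutations of $y^*$.

The empty queue is trivial, so let $d=\ell(x)\ge1$. The function $G(y)=f(y)-s|y|$ is symmetric and concave on $[0,K]^d$. The queues allowed in (4) form the box
$$Q=\prod_{k=1}^d[x_{k+1},x_k],\qquad x_{d+1}=0.$$
Those allowed in (2) are the corners $x^{-r}$, $1\le r\le d+1$, obtained by deleting entry $r$ from $(x_1,\dots,x_{d+1})$.

The segment from $x^{-r}$ to $x^{-(r+1)}$ consists of the points
$$y^*=(x_1,\dots,x_{r-1},\xi,x_{r+2},\dots,x_{d+1}),\qquad x_{r+1}\le\xi\le x_r .$$
These segments join the least corner of $Q$ to the greatest. Given $y\in Q$, we can therefore choose such a $y^*$ with the same sum as $y$.

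For $k<r$, the first $k$ coordinates of $y^*$ are as large as $Q$ permits. For $k\ge r$, its last $d-k$ coordinates are as small as $Q$ permits. In both cases the $k$-th partial sum of $y^*$ is at least that of $y$. Symmetry and concavity now give
$$G(y)\ge G(y^*)\ge\min\{G(x^{-r}),\,G(x^{-(r+1)})\}.\qquad\square$$

**Lemma 3.2.** *The operators $D_z$, and the operators $f\mapsto f(\,\cdot+A)$ for fixed queues $A$, map $\mathcal C$ into $\mathcal C$ and preserve $\preceq$ on $\mathcal C$.*

*Proof.* Adding $A$ fixes some variables in (C1) and adds $\nu_A$ to every count. This translation preserves $\le$ and commutes with $\wedge_j$ and $\vee_j$, which settles the second family of operators. By (3), it remains to treat $D_s$.

**Property (C1).** As a function of $(t_1,\dots,t_d)$, $D_sf$ is the minimum of $f$ and of the functions $st_i+f(\{t_k:k\ne i\})$. All of these are concave.

**Property (C2).** Let $y,y'$ attain $D_sf(x)$ and $D_sf(x')$. Taking minima and maxima in the constraints of (4) shows that $y\wedge_j y'$ is allowed for $x\wedge_j x'$, and that $y\vee_j y'$ is allowed for $x\vee_j x'$. By (1), the total payment is unchanged. By (C2), the sum of the two values of $f$ does not increase. Lemma 3.1 then gives (C2) for $D_sf$.

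**Order.** Let $f\preceq g$ and $x\le x'$. Let $y$ attain $D_sf(x)$ and let $y'$ attain $D_sg(x')$. In (4), $y\wedge_0y'$ is allowed for $x$ and $y\vee_0y'$ is allowed for $x'$. Moreover,
$$g(y')-g(y\wedge_0y')\ \ge\ f(y')-f(y\wedge_0y')\ \ge\ f(y\vee_0y')-f(y).$$
The total payment is again unchanged. Hence $D_sg(x')+D_sf(x)\ge D_sg(x)+D_sf(x')$, as required. $\square$

For $\sigma\in[0,1]$, define
$$H_f(\sigma)=\{x:\ f(x)<f(y)+\sigma(|x|-|y|)\ \text{ for every proper subqueue } y \text{ of } x\}.$$
These sets grow with $\sigma$.

**Lemma 3.3.** *If $f\in\mathcal C$, then each $H_f(\sigma)$ is a threshold set. The minimum $D_zf(x)$ is attained by the threshold rule of Section 2.1 with these sets.*

*Proof.* Put $v(x)=\sigma|x|-f(x)$ and $\delta(t\mid x)=v(x+t)-v(x)$. We have
$$\delta(t\mid x+a)\le\delta(t\mid x), \tag{5}$$
$$\delta(t\mid x+b)\ge\delta(t\mid x+a)\qquad\text{if } t\le a\le b, \tag{6}$$
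$$\delta(b\mid x)\ge\delta(a\mid x)\qquad\text{if } a\le b \text{ and } \delta(a\mid x)>0. \tag{7}$$
Inequality (5) is (C2) with $j=1$ for the pair $(x+a+t,\,x)$. Inequality (6) is (C2) with $j=0$ for the pair $(x+a+t,\,x+b)$. Inequality (7) holds because $\delta(\cdot\mid x)$ is convex and vanishes at $0$.

**Removing a truck.** Let $x$ be nonempty, with smallest type $a$. We claim that
$$x\in H_f(\sigma)\iff\delta(a\mid x-a)>0. \tag{8}$$
The forward implication follows from the definition. For the converse, let $b$ be any other truck of $x$, and put $w=x-a-b$. By (5), $\delta(a\mid w)>0$. By (7),
$$v(x)>v(w+b)\ge v(w+a)=v(x-b).$$
So every truck has positive $\delta$ relative to the rest of $x$. By (5), it also has positive $\delta$ relative to every subqueue of the rest. Hence $v$ strictly increases along every chain of subqueues of $x$. This proves (8), and shows that all subqueues of $x$ belong to $H_f(\sigma)$.

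**Raising a type.** By (6), condition (8) survives raising any truck other than $a$. By (7), it survives raising $a$ as far as the next smallest type, or as far as $K$ if $a$ is alone. Every raise is a composition of these two kinds. Thus $H_f(\sigma)$ is a threshold set.

**The best subqueue.** Let $y$ maximize $v$ among the subqueues of a queue $x$, with as few trucks as possible. Then $y\in H_f(\sigma)$. Raise its trucks one at a time to $x_1,\dots,x_{\ell(y)}$. The queue stays in $H_f(\sigma)$, and by (7) the value of $v$ does not decrease. So some prefix of $x$ that lies in $H_f(\sigma)$ maximizes $v$.

**The rule.** Let $x$ be the queue remaining at seat $i$. If $x\in H_f(s_i)$, holding it is optimal, because all remaining fares are at least $s_i$.

Otherwise, (8) shows that putting the smallest truck in seat $i$ is at least as good as holding $x$. Some optimal action therefore dispatches a truck, and we may assume that it uses the cheapest remaining seat $i$. We choose the smallest type $t$ in $x$ that minimizes
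$$s_it+D_{s_{i+1}}\cdots D_{s_{i+\ell(x)}}f(x-t). \tag{9}$$
If $s_i=1$, all remaining fares equal $1$, and the previous step shows that holding some proper prefix of $x$ is optimal. The chosen truck is then a smallest truck of $x$. $\square$

Let $\mathcal U$ be the set of measurable functions $U(x,z)$ such that
$$U(\cdot,z)\in\mathcal C,\qquad U(\varnothing,z)=0,\qquad 0\le U(x+t,z)-U(x,z)\le t .$$
For $\beta\in(0,1]$ and $U\in\mathcal U$, put $f_z(x)=h(x)+\beta U(x,z)$ and
$$TU(x,z)=\int P(z,dz')\,\big[D_{z'}f_{z'}(x+A(z'))-D_{z'}f_{z'}(A(z'))\big]. \tag{10}$$
This is the dynamic programming operator, normalized at the empty queue.

**Theorem 1.** *For concave $h$ and every $\beta\in(0,1]$, the operator $T$ maps $\mathcal U$ into $\mathcal U$ and has a fixed point in $\mathcal U$.*

*Proof.* By Lemma 3.2, $F=D_zf_z$ belongs to $\mathcal C$. It also satisfies
$$0\le F(x+t)-F(x)\le t .$$
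For the first inequality, delete the truck $t$ from an optimal action for $x+t$. For the second, extend an optimal action for $x$ by putting $t$ in an unused seat. The integrand in (10) therefore lies in $[0,|x|]$. Lemma 3.2 shows that $TU\in\mathcal U$, and that $T$ preserves $\preceq$, understood for each $z$.

For $U\in\mathcal U$, the function $t\mapsto t-U(x+t,z)+U(x,z)$ is convex, nonnegative and zero at $0$. It is therefore nondecreasing. It follows that $U\preceq U_0$, where $U_0(x,z)=|x|$.

Put $U_N=T^NU_0$. Then $U_1\preceq U_0$, and by induction $U_{N+1}\preceq U_N$. All these functions vanish at the empty queue, so they decrease pointwise to a limit $U\in\mathcal U$. Each $D_z$ is a finite minimum by (3). Dominated convergence in (10) gives $TU=U$. $\square$

From now on, "the fixed point" means this limit. By (10), it depends on $z$ only through $P(z,\cdot)$.

For any $U\in\mathcal U$ and any policy, we have
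$$c_n+\beta U(X_n,Z_n)\ge D_{Z_n}f_{Z_n}(X_{n-1}+A(Z_n)).$$
Taking expectations gives
$$\mathbb E c_n+\beta\,\mathbb E U(X_n,Z_n)\ \ge\ g_n+\mathbb E\,TU(X_{n-1},Z_{n-1}), \tag{11}$$
where $g_n=\mathbb E\,D_{Z_n}f_{Z_n}(A(Z_n))\in[0,\Lambda]$ does not depend on the policy. The terms involving $U$ are finite, since $\mathbb E|X_n|\le|X_0|+n\Lambda$.

By Lemma 3.3, equality holds in (11) for the threshold rule with $H(z,\sigma)=H_{f_z}(\sigma)$. This rule is measurable, because it compares finitely many measurable quantities.

**Theorem 2.** *For concave $h$ and $\beta<1$, a threshold policy minimizes $\mathbb E\sum_{n\ge1}\beta^{n-1}c_n$. The same holds over a finite horizon for $\beta\le1$, with sets that also depend on the slot.*

*Proof.* For horizon $N$, apply (11) in slot $n$ with $U=T^{N-n}0$. Multiply by $\beta^{n-1}$ and add. The sum telescopes to a lower bound that does not depend on the policy, and the threshold rules attain it.

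For the infinite horizon, use the fixed point in every slot. The remainder $\beta^N\mathbb EU(X_N,Z_N)$ is at most $\beta^N(|X_0|+N\Lambda)$, which tends to $0$. $\square$

## 4 The Average Cost Problem

Let $\beta=1$ and let $U$ be the fixed point. Let $\pi^*$ be the corresponding threshold policy, and let $m(t,z)$ be its thresholds. The traffic need not be recurrent, so we compare finite horizon costs directly.

**Lemma 4.1.** *For every policy $\pi$ and every $N$,*
$$J_N^{\pi^*}\le J_N^\pi+M,\qquad M=\max\{|X_0|,\ \Lambda K/h(K)\}.$$

*Proof.* Put $G_N=\mathbb EU(X_0,Z_0)+\sum_{n=1}^Ng_n$. Summing (11) gives
$$J_N^\pi+\mathbb E^\pi U(X_N,Z_N)\ge G_N, \tag{12}$$
with equality for $\pi^*$. Since $U\ge0$, we obtain $J_N^{\pi^*}\le G_N$.

We may assume that $J_N^\pi<\infty$. Put $R=K/h(K)$. Concavity gives $t\le Rh(t)$, so $U(X_n,Z_n)\le|X_n|\le Rc_n$ for $n\ge1$. With $\Delta_n=G_n-J_n^\pi$, inequality (12) yields
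$$\Delta_n\le R\,\mathbb E^\pi c_n=R\,(g_n-\Delta_n+\Delta_{n-1}).$$
Hence $(1+R)\Delta_n\le R\Lambda+R\Delta_{n-1}$. Since $\Delta_0\le M$ and $R\Lambda\le M$, induction gives $\Delta_N\le M$. $\square$

We next bound the thresholds. Fix a type $t$ and put
$$d_k(z)=f_z(t^{(k)})-f_z(t^{(k-1)}),\qquad w_k(z)=\max\{t-d_k(z),0\}.$$
By (5), $d_k$ is nondecreasing in $k$. By (8), $m(t,z)$ is the number of $k\ge1$ with $w_k(z)>0$. Also $0\le w_k\le t$. Define
$$W_L(z)=\sum_{k=1}^Lw_k(z),\qquad B_L(z)=\sum_{i=1}^L(1-s_i(z)).$$

**Lemma 4.2.** *For every $z$ and every $L\ge1$,*
$$W_L(z)+h(t)\min\{m(t,z),L\}\ \le\ \int P(z,dz')\,[W_L(z')+tB_L(z')]. \tag{13}$$

*Proof.* We have
$$Lt-U(t^{(L)},z)=\sum_{k=1}^L\big(t-d_k(z)+h(t)\big).$$
Each term is nonnegative because $U\in\mathcal U$. For $k\le m(t,z)$ it equals $w_k(z)+h(t)$. So this sum is at least the left side of (13).

Apply (5) to $D_{z'}f_{z'}\in\mathcal C$. It shows that, for $x=t^{(L)}$, the integrand of (10) is at least $D_{z'}f_{z'}(t^{(L)})$. Since $U=TU$,
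$$Lt-U(t^{(L)},z)\le\int P(z,dz')\,[Lt-D_{z'}f_{z'}(t^{(L)})].$$
Finally, optimizing over the number $i$ of dispatched trucks gives
$$Lt-D_{z'}f_{z'}(t^{(L)})=\max_{0\le i\le L}\Big\{tB_i(z')+\sum_{k=1}^{L-i}(t-d_k(z'))\Big\}\le tB_L(z')+W_L(z').\qquad\square$$

**Theorem 3.** *Let $h$ be concave and $\Lambda<\infty$.*

*(a) The threshold policy $\pi^*$ minimizes the average cost among all policies. Over every finite horizon, its expected total cost exceeds the optimum by at most $\max\{|X_0|,\Lambda K/h(K)\}$.*

*(b) Suppose that $s_i(z)\to1$ for every $z$, as happens when each platoon has finitely many seats. Then $m(t,z)<\infty$ for all $t$ and $z$, and $\pi^*$ holds at most $m(K,Z_n)$ trucks in slot $n$.*

*(c) If $(Z_n)$ is stationary, then for every type $t$,*
$$\mathbb E\,m(t,Z_0)\ \le\ \frac{t}{h(t)}\ \mathbb E\sum_{i\ge1}\big(1-s_i(Z_0)\big). \tag{14}$$
*This bound fails in general if its right side is multiplied by a constant smaller than $1$.*

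*Proof.* Part (a) follows from Lemma 4.1.

For (b), let $u(z)=\lim_kw_k(z)=\lim_LW_L(z)/L$. Divide (13) by $L$ and let $L\to\infty$. Since $B_L/L\to0$ boundedly,
$$u(z)+h(t)\,\mathbf 1\{m(t,z)=\infty\}\le\int P(z,dz')\,u(z')\le\sup u. \tag{15}$$
If $u(z)>0$, then $m(t,z)=\infty$, and so $u(z)\le\sup u-h(t)$. This is impossible unless $u\equiv0$. Now (15) shows that every threshold is finite. Moreover, $X_n\in H(Z_n,1)$. Raising all its types to $K$ gives $\ell(X_n)\le m(K,Z_n)$.

For (c), integrate (13) against the stationary law. The bounded terms $W_L$ cancel. Letting $L\to\infty$ gives (14).

For sharpness, suppose that no trucks arrive and that every slot has fares $(0,1,1,\dots)$. Then (10) gives $d_1=h(t)$ and $d_k=h(t)+\min\{d_{k-1},t\}$. Hence $m=\lceil t/h(t)\rceil-1$, while the right side of (14) is $t/h(t)$. Their ratio tends to $1$ as $t/h(t)\to\infty$. $\square$

Inequality (14) is a counterpart, for dependent traffic and unequal seats, of Naor's comparison of the social and individual thresholds [6].

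**Corollary 4.3.** *If all trucks have type $\kappa$, then $\pi^*$ uses seat $i$ exactly when the number of remaining trucks exceeds a threshold determined by $s_i$ and $P(z,\cdot)$. Lowering the fares $s_i(\cdot)$, with the chain and the arrivals unchanged, never lowers $m(\kappa,z)$.*

*Proof.* The first statement is the form of a threshold set on identical trucks.

For the second, take $t=\kappa$. The increments of $k\mapsto D_zf_z(\kappa^{(k)})$ are obtained by merging the two nondecreasing sequences $(d_k(z))$ and $(\kappa s_i(z))$. Each term of the merged sequence is nondecreasing in every input. By (10), the increments of $TU$ are averages of these terms. Induction along the iteration in Theorem 1, followed by passage to the limit, shows that lowering the fares cannot increase any $d_k(z)$. $\square$

**The model of [4].** Take $K=\kappa$, $h=1$ on $(0,\kappa]$, Bernoulli arrivals of type $\kappa$ with $p<1$, and one seat of fare $0$ with probability $q$. Theorem 3 gives a constant threshold $m\le\kappa q$. A free seat is always used, because $H_{f_z}(0)$ contains only the empty queue.

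In [4], at most one truck may leave per slot, so the policies allowed there are among ours. Starting from at most $m$ trucks, $\pi^*$ obeys this limit. From a longer queue, dispatching one truck per slot reaches $m$ in finite expected time and at finite expected cost. This recovers Theorem 4 of [4]. Corollary 4.3 also shows that allowing batches cannot lower the threshold, as suggested there.

The hypothesis in (b) cannot be dropped. If each platoon in this model takes every truck for free, then all $d_k$ equal the solution of $d=1+(1-q)\min\{d,\kappa\}$. The threshold is infinite when $\kappa q>1$, and zero otherwise.

## 5 Necessity of Concavity

Shortening the slots by a factor $\varepsilon$ replaces $h$ by $\varepsilon h$. This preserves concavity, so Theorem 3 holds for every slot length. We now prove the converse.

**Theorem 4.** *Suppose that $h$ is not concave. For every sufficiently small $\varepsilon>0$, there is stationary traffic for which no threshold policy minimizes the average cost under the waiting cost $\varepsilon h$. The traffic has a finite environment, at most three truck types, and at most one seat with fare below $1$ per slot.*

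*Proof.* The traffic consists of independent rounds, started at a uniformly random phase.

- In slot $0$ of a round there is no platoon. One of two queues $x,x'$ arrives, each with probability $1/2$. The queue $x'$ is obtained from $x$ by raising one type.
- Slots $1$ and $2$ each offer one platoon seat, with fares $s$ and $s'$.
- The round ends with $L$ empty slots, where $\varepsilon h(t)L>t$ for every type used.

We first choose the data so that, in a single round, every optimal plan holds all of $x$ in slot $0$, and no optimal plan holds all of $x'$.

The *net saving* of a truck is its type minus everything it pays. It is zero for a truck that leaves alone in slot $0$, and negative for one that leaves alone later. We take $s=1-\varepsilon\lambda$ with $\lambda>0$. The first seat then gives net saving $\varepsilon e(t)$, where $e(t)=\lambda t-h(t)$.

**Case 1: $h(a)/a<h(c)/c$ for some $0<a<c$.** Choose $\lambda$ strictly between these ratios, and put $s'=1$. Then $e(a)>0>e(c)$, so $x=\{a\}$ and $x'=\{c\}$ work.

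**Case 2: $h(t)/t$ is nonincreasing.** Since $h$ is not concave, there are $a<b<c$ such that $h(b)$ lies strictly below the chord between $a$ and $c$. Here $a>0$, since $a=0$ would give $h(b)/b<h(c)/c$.

Write the chord as $\alpha+\gamma t$, and put $\psi(t)=h(t)-\gamma t$. Then
$$\psi(a)=\psi(c)=\alpha>\psi(b).$$
Also $\alpha/b>\psi(b)/b\ge\psi(c)/c=\alpha/c$, so $\alpha>0$. Choose $\theta$ with
$$\max\{0,\ \psi(b),\ \alpha-2h(a)\}<\theta<\alpha .$$
Set $\lambda=(\theta+h(a))/a$ and $s'=1-\varepsilon(\lambda+\gamma)$. Since $(\lambda+\gamma)a=\theta+2h(a)-\alpha>0$, both fares lie in $[0,1]$ for small $\varepsilon$.

In units of $\varepsilon$, the two seats give net savings $e(t)$ and $e(t)-\psi(t)$. Because $h(t)/t$ is nonincreasing, we have $e(b),e(c)\ge e(a)=\theta>0$.

Let $x=\{b,a\}$. Seating $a$ first and $b$ second saves $\theta+e(b)-\psi(b)$. A plan that holds at most one truck saves at most $e(b)+\max\{0,-\psi(b)\}$. The difference is $\theta-\max\{0,\psi(b)\}>0$, so both trucks must be held.

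Let $x'=\{c,a\}$. Seating both trucks, in either order, saves $\theta+e(c)-\alpha$. This is less than the saving $e(c)$ obtained by holding only $c$. A plan that holds both trucks but sends one alone later is improved by sending it at once. So holding both is not optimal.

**From one round to the average cost.** Define the *excess* of a round as the cost incurred during it minus the single-round optimum for its arrivals. A truck kept through the $L$ empty slots pays more than it would by leaving alone. Trucks from earlier rounds can only add costs and occupy seats. So the excess is nonnegative.

There are finitely many plans and types. Hence there is $\eta>0$ such that the excess is at least $\eta$ whenever the round ends with a nonempty station. We may choose $\eta$ so that this also holds whenever the round starts empty and its first decision is not optimal.

The two environment states of slot $0$ have the same forecast, so a threshold policy uses the same set $H(z,1)$ in both. This set cannot contain $x$ and omit $x'$. A round that starts empty therefore has excess at least $\eta$ with probability at least $1/2$. If a round starts nonempty, the previous round had excess at least $\eta$.

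Any two consecutive rounds thus have expected total excess at least $\eta/2$. Repeating the single-round optimum has excess zero, so its average cost is strictly smaller. $\square$

## 6 Numerical Results

The three scenarios of [4] have $(p,q,\kappa)=(0.5,0.5,10)$, $(0.4,0.8,5)$ and $(0.45,0.65,20)$. The thresholds reported there are $1$, $2$ and $4$, consistent with the bounds $5$, $4$ and $13$ from (14). The next two examples show effects that require unequal trucks. Each describes one round, followed by a long empty period.

**The trucks ahead matter.** Let $h=1$. Two trucks of types $b\ge a$ arrive in slot $0$. Slots $1$ and $2$ offer one seat each, with fares $0.85$ and $0.83$. The net savings are $0.15t-1$ and $0.17t-2$.

If both trucks are seated, the larger type should take the later seat. Holding both is therefore strictly best exactly when
$$0.15a-1>\max\{1-0.02b,\ 0\}.$$

| Type $b$ of the larger truck | 15 | 25 | 40 | 50 or more |
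|---|---|---|---|---|
| Cutoff for the smaller truck (rounded) | 11.33 | 10 | 8 | 6.67 |

A truck of type $9$ should leave when it is second to a truck of type $15$. It should wait when it is second to a truck of type $40$. Cutoffs that depend only on position cannot express this, while threshold sets can.

**Without concavity, a longer queue can be a reason to wait.** Take types $20$, $40$ and $100$, with waiting costs $1$, $3$ and $10$. Either $\{20\}$ or $\{100,20\}$ arrives in slot $0$, and a truck of type $40$ arrives in slot $1$. One free seat passes, in slot $2$ or slot $12$ with equal probability, and it is not announced.

Holding a set $S$ until slot $2$, and acting optimally afterwards, saves on average
$$\tfrac12\max_{t\in S}t+\tfrac12\max_{t\in S}\,(t-10h(t)),$$
less the waiting cost paid before slot $2$.

| $S$ | {20} | {40} | {40, 20} | {100} | {100, 40} | {100, 20} | {100, 40, 20} |
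|---|---|---|---|---|---|---|---|
| Net saving | 13 | 22 | 20 | 30 | 32 | 33 | 30 |

The truck of type $20$ should be sent away when it arrives alone. It should be held when the truck of type $100$ arrives with it. Here even closure under removing a truck fails.

## 7 Conclusion and Future Research

We studied a station where savings depend on both the truck and the seat, under arbitrarily dependent traffic with bounded types and bounded mean arrivals. Threshold policies minimize the average cost for all such traffic and all slot lengths exactly when the waiting cost is concave in the truck type. In that case the thresholds are finite if platoons have finitely many seats, and under stationary traffic their means satisfy the sharp bound (14).

Several questions remain open. We construct the threshold sets by a monotone iteration, but we give no algorithm that is efficient when there are many types. For unequal trucks, our results do not cover a fixed fee for joining a platoon or a limit on the number of solo departures per slot. Waiting costs that change with the time already spent, including the deadlines of [3], are also outside the model.

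## References

[1] A. Adler, D. Miculescu and S. Karaman. Optimal policies for platooning and ride sharing in autonomy-enabled transportation. In *Algorithmic Foundations of Robotics XII*, Springer, 2020.

[2] A. Johansson, V. Turri, E. Nekouei, K. H. Johansson and J. Mårtensson. Truck platoon formation at hubs: An optimal release time rule. IFAC World Congress, 2020. arXiv:2202.09119.

[3] T. S. Gomides, E. Kranakis, I. Lambadaris, Y. Viniotis and G. Shaikhet. Optimal and heuristic approaches for platooning systems with deadlines. arXiv:2510.25564, 2025.

[4] T. S. Gomides, E. Kranakis, I. Lambadaris and Y. Viniotis. Optimal control for platooning in vehicular networks. arXiv:2210.04297, 2022.

[5] T. S. Gomides, E. Kranakis, I. Lambadaris and Y. Viniotis. Optimal control for platooning under batch dispatching opportunities. *IEEE Transactions on Intelligent Transportation Systems*. (Cited from memory; no proof here depends on it.)

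[6] P. Naor. The regulation of queue size by levying tolls. *Econometrica* 37, 1969.

[7] S. H. Xu and J. G. Shanthikumar. Optimal expulsion control: A dual approach to admission control of an ordered-entry system. *Operations Research* 41, 1993.

[8] R. Righter. Expulsion and scheduling control for multiclass queues with heterogeneous servers. *Queueing Systems* 34, 2000.

[9] Y.-K. Che and A. B. Choi. Optimal auction design for dynamic stochastic environments: Myerson meets Naor. arXiv:2505.22862, version of February 2026.

[10] C. Derman, G. J. Lieberman and S. M. Ross. A sequential stochastic assignment problem. *Management Science* 18, 1972.

[11] R. Righter. Stochastic sequential assignment problem with arrivals. *Probability in the Engineering and Informational Sciences* 25, 2011.

[12] M. Hu and Y. Zhou. Dynamic type matching. *Manufacturing & Service Operations Management* 24, 2022.

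[13] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[14] P. Zipkin. On the structure of lost-sales inventory models. *Operations Research* 56, 2008.

[15] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26, 1978.

[16] A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer, 2011.
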